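# The worst-case gap of semidefinite Tchebycheff bounds under regular moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $d\ge2$ and prescribe the moments up to order $2d$ of a measure $\mu$ on $\mathbb R^n$. Assume that they are regular, as are those of a Gaussian vector or of nondegenerate i.i.d. coordinates. We prove that the sum-of-squares upper bound on $\mu(S)$ exceeds the tight bound by a factor of at most $Cn^{(d-1)/2}$ for every Borel set $S$, and that convex polytopes attain this order. Under the same assumption, we show that order $n^{2d-1}$ samples from a representing measure with a Poincaré inequality are sufficient, and necessary, to estimate all the tight bounds within a small constant relative error.

*AMS subject classifications.* 60E15, 44A60, 90C22.

*Key words and phrases.* Tchebycheff bounds, moment problem, sums of squares, random polytopes.

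## 1. Introduction

Let $\Phi$ be the set of probability measures on $\mathbb R^n$ whose moments up to order $2d$ have prescribed values $\gamma$. The tight Tchebycheff bound for a Borel set $S$ is $U(S)=\sup_{\mu\in\Phi}\mu(S)$. We ask by what factor its semidefinite relaxation can exceed it.

The duality theory of this problem is due to Isii [9]. Marshall and Olkin [13] computed $U(S)$ for two moments and convex $S$, and Bertsimas and Popescu [3] showed that the general problem is NP-hard from order four on. Lasserre [11] splits $\mu$ into a measure on $S$ and a free remainder, and imposes positive semidefinite (psd) conditions on both. The values of his programs $\mathbb Q_r$ decrease to a limit $\rho^*\ge U(S)$. The first program is tight when $d=1$, $\gamma$ is interior and $S$ is a convex body defined by concave quadratics. It was also tight in his planar examples of upper bounds with fourth moments.

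In general, for compact $S$ with an Archimedean description, $\rho^*$ is the bound $R(S)$ obtained by testing the remainder against squares only. Nonnegative polynomials need not be sums of squares, so $R(S)$ may exceed $U(S)$. We know of no estimate of the ratio in terms of the dimension.

For unrestricted $\gamma$ the ratio is unbounded outside Hilbert's cases. We therefore consider *regular* moments: they are matched by a measure with a Poincaré inequality and by a Gaussian convolution (Assumption 2.1). For each regular $\gamma$ and $d\ge2$ we prove

$$c\,n^{(d-1)/2}\le\sup_{S\ne\emptyset}\frac{R(S)}{U(S)}\le C\,n^{(d-1)/2},$$

where $c,C$ depend only on $d$ and the regularity constant. Convexity does not help: in high dimension there are polytopes for which every $\mathbb Q_r$ returns nearly $1$, while the tight bound is nearly $0$. In dual form, every nonnegative polynomial of degree at most $2d$ is a difference of two sums of squares whose means are at most $Cn^{(d-1)/2}$ times its own.

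The exponent is the one that Blekherman [4] found for the ratio of the volume radii of the nonnegative forms and the sums of squares. His theorem, the closest to ours, concerns typical forms and gives no upper bound for an individual polynomial or set. Degree bounds on compact sets (see [7] and the recent [5]) measure the constant that must be added to a polynomial, at a given order of relaxation. The loss studied here is multiplicative and persists at all orders.

The method also settles a sampling question, again for regular $\gamma$. Order $n^d$ samples suffice to approximate the means of the $2d$-th powers of linear forms [20]. For i.i.d. coordinates with enough moments, order $n^{2d}$ samples support an exact cubature [8]. We show that the threshold for relative approximation of *all* nonnegative polynomials of degree $2d$ lies strictly between the two, at $n^{2d-1}$.

The proofs of the theorems are collected in Section 5.

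## 2. Notation and definitions

Throughout, $d\ge2$ and $k=2d$. Let $\mathcal A_j$ be the space of polynomials of degree at most $j$ on $\mathbb R^n$, and let $D=\dim\mathcal A_d$. Define the functional $L$ on $\mathcal A_k$ by $L(x^\alpha)=\gamma_\alpha$, with $\gamma_0=1$. We write $\mu(p)=\int p\,d\mu$. Set

$$U(S)=\sup_{\mu\in\Phi}\mu(S),\qquad R(S)=\sup\{\varphi(S):\ \varphi(q^2)\le L(q^2)\ \ \forall q\in\mathcal A_d\},\tag{2.1}$$

where $\varphi$ ranges over Borel measures. Both functions increase with $S$, and $U\le R\le1$. If $p\in\mathcal A_k$ and $p\ge\mathbb 1_S$, then $U(S)\le L(p)$. If $p$ is moreover a sum of squares, then $R(S)\le L(p)$.

A functional that is strictly positive on the nonzero nonnegative polynomials of $\mathcal A_k$ has a representing measure. Indeed, it is interior to the closure of the convex cone generated by point evaluations, and so belongs to that cone.

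**The psd programs.** Let $S=\{x:g_i(x)\ge0\ \forall i\}$ for finitely many polynomials $g_i$, and let $d_i=\lceil\deg g_i/2\rceil$. With the usual moment and localizing matrices, program (3.2) of [11] is, for $r\ge\max(d,\max_id_i)$,

$$\mathbb Q_r:\qquad\sup\{y_0:\ M_r(y),\,M_r(z),\,M_{r-d_i}(g_iy)\succeq0,\ \ y_\alpha+z_\alpha=\gamma_\alpha\ (|\alpha|\le k)\}.$$

The description of $S$ is *Archimedean* if $a-|x|^2$ belongs to the quadratic module of the $g_i$ for some $a$. This holds for a polytope given by linear inequalities; see the discussion of Assumption 3.8 in [11].

**Tensors.** We write $|T|$ for the Euclidean norm of a tensor. Splitting the indices of $T$ into two nonempty groups turns it into a matrix, called a flattening. Let $\|T\|\le|T|$ be the largest operator norm of a flattening. If $T$ is symmetric of order $\ell$, then $\|T\|_j$ denotes its operator norm as an $n^j\times n^{\ell-j}$ matrix. Fixing one index and using the Cauchy–Schwarz inequality gives

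$$\|T\|_{j-1}\le\sqrt n\,\|T\|_j,\qquad\text{where }\|T\|_0=|T|.\tag{2.2}$$

**ASSUMPTION 2.1.** *The vector $\gamma$ is $\kappa$-regular. That is, after an invertible affine change of coordinates:*

*(i) some $\mu_0\in\Phi$ satisfies $\operatorname{Var}_{\mu_0}f\le\kappa\,\mu_0(|\nabla f|^2)$ for all smooth $f$;*

*(ii) some measure in $\Phi$ has the form $\nu*N(0,I)$.*

By (ii), $M_d(\gamma)\succ0$. From now on, $c$, $C$ and $n_0$ denote positive constants that depend only on $d$ and $\kappa$.

**EXAMPLE 1.** The moments of a nondegenerate Gaussian vector are $1$-regular. Those of $X+G$ are $\kappa$-regular if $X$ has Poincaré constant $\kappa-1$ and $G$ is an independent standard Gaussian vector.

Now take i.i.d. coordinates whose law has a finite moment of order $2d$ and more than $d$ points of support. Its Hankel matrix is positive definite, and remains so after formal deconvolution by $N(0,s^2)$ for small $s$. Hence its first $2d$ moments are those of $\nu_1*N(0,s^2)$ for some finitely supported $\nu_1$. This convolution has a finite Poincaré constant ([1], Theorem 1.2). By tensorization and scaling, $\gamma$ is $\kappa$-regular with $\kappa$ independent of $n$.

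## 3. Upper bounds on $\mu(S)$

We first identify the limit of the psd programs.

**PROPOSITION 3.1.** *Let $M_d(\gamma)\succ0$. Then $\sup\mathbb Q_r\ge R(S)$ for every $r$. If the description of $S$ is Archimedean, then $\sup\mathbb Q_r\downarrow R(S)$.*

**PROOF.** Let $\varphi$ be admissible in (2.1) and concentrated on $S$. By Richter's theorem ([17], Chapter 1), we may take it finitely supported. Let $y$ be the moments of $(1-\varepsilon)\varphi$, and put $z=\gamma-y$ up to order $k$. Then $M_d(z)\succ0$.

Any $M_j(z)\succ0$ extends to some $M_{j+1}(z)\succ0$. Take the entries of order $2j+1$ to be zero, and those of order $2j+2$ to be a large multiple of the Gaussian moments. Thus $\sup\mathbb Q_r\ge(1-\varepsilon)\varphi(S)$.

Conversely, feasible points satisfy $0\preceq M_d(y)\preceq M_d(\gamma)$. So nearly optimal points, truncated at order $k$, have a limit point $y$ as $r\to\infty$. By Putinar's theorem [16], $y$ is nonnegative on every element of $\mathcal A_k$ that is positive on $S$. Since $S$ is compact, $y$ is the moment vector of a measure on $S$. That measure is admissible in (2.1). $\square$

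The main result is the following.

**THEOREM 3.2.** *Let $\gamma$ be $\kappa$-regular.*

*(a) For every Borel set $S$,*
$$U(S)\le R(S)\le C\,n^{(d-1)/2}\,U(S).$$

*(b) For every $\varepsilon\in(0,1)$ there is a convex polytope $S$ with nonempty interior such that*
$$R(S)\ge1-\varepsilon\qquad\text{and}\qquad U(S)\le C\varepsilon^{-1}n^{-(d-1)/2}.$$

Thus the exactness for convex sets in [11], Theorem 3.7, does not survive, even up to a constant factor, once fourth moments are prescribed.

**COROLLARY 3.3.** *Let $\gamma$ be $\kappa$-regular. Every nonnegative $p\in\mathcal A_{2d}$ can be written $p=\sigma_1-\sigma_2$, with sums of squares $\sigma_1,\sigma_2\in\mathcal A_{2d}$ satisfying*
$$L(\sigma_1)+L(\sigma_2)\le C\,n^{(d-1)/2}L(p).$$
*Conversely, there is a nonzero nonnegative $p\in\mathcal A_{2d}$ such that every sum of squares $\sigma\in\mathcal A_{2d}$ with $\sigma\ge p$ has $L(\sigma)\ge c\,n^{(d-1)/2}L(p)$.*

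Some condition on $\gamma$ is needed, even in fixed dimension.

**PROPOSITION 3.4.** *Suppose that $\mathcal A_{2d}$ contains a nonnegative polynomial that is not a sum of squares. Then $R(S)/U(S)$ is unbounded as $S$ ranges over balls and $\gamma$ over interior moment vectors.*

**PROOF.** The cone of sums of squares is closed. So some functional $\Lambda$ is nonnegative on squares and negative on a nonnegative polynomial. Let $\lambda=N(0,I)$, and let $t>0$ be the maximum of $-\Lambda(p)$ over the compact set $\{p\ge0,\ \lambda(p)=1\}$, attained at $p_1$.

For $\delta>0$, the functional $\Lambda+(t+\delta)\lambda$ is an interior moment functional, and its value at $p_1$ is $\delta$. Let $S$ be a ball on which $p_1\ge a>0$. For this functional, $U(S)\le\delta/a$ and $R(S)\ge t\lambda(S)$. Normalizing the mass does not change the ratio. Now let $\delta\downarrow0$. $\square$

### 3.1. The case of random polytopes

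Let $X_1,\dots,X_N$ be independent with law $\mu_0$, and let $S_N$ be their convex hull. Both bounds for $S_N$ are semialgebraic, hence measurable, functions of the sample.

**THEOREM 3.5.** *Let $\gamma$ be $\kappa$-regular.*

*(a) For every $N$,*
$$\mathbb E\,R(S_N)\ge\mathbb E\,R(\{X_1,\dots,X_N\})\ge\big(1+\sqrt{D/N}\big)^{-2}.$$

*(b) For $n^d\le N\le n^{2d-1}$,*
$$c\sqrt{N/n^{2d-1}}\le\mathbb E\,U(S_N)\le C\sqrt{N/n^{2d-1}}.$$

In the whole range $n^d\ll N\ll n^{2d-1}$, the relaxed bound therefore tends to $1$ and the tight bound tends to $0$.

**EXAMPLE 2.** Prescribe the standard Gaussian moments up to order four, and let $S_N$ be the hull of $\lceil n^{5/2}\rceil$ Gaussian points. Every program $\mathbb Q_r$ has expected value $1-O(n^{-1/4})$. The expected tight bound is of order $n^{-1/4}$.

### 3.2. The case of empirical moments

Let $\mu_N$ be the empirical measure of the same sample, and let $U_N$ be the tight bound computed from its moments. Put

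$$\eta_N=\sup\{|\mu_N(p)-1|:\ p\in\mathcal A_{2d},\ p\ge0,\ L(p)=1\}.$$

**THEOREM 3.6.** *Let $\gamma$ be $\kappa$-regular and $N\ge n^2$. Then*
$$\mathbb E\,\eta_N\le C\sqrt{n^{2d-1}/N}.$$
*If $n\ge n_0$, the reverse inequality holds with $c$ in place of $C$. Moreover, for every Borel set $S$,*
$$|U_N(S)-U(S)|\le\eta_N\,U(S).\tag{3.1}$$

So order $n^{2d-1}$ samples determine all the tight bounds within a small relative error, although the number of moments is of order $n^{2d}$. With $N=o(n^{2d-1})$ samples this fails: $U_N(S_N)=1$, whereas $\mathbb E\,U(S_N)\to0$ by Theorem 3.5(b) and monotonicity in $N$.

**REMARK 3.7.** We have not determined how the constants depend on $d$. We also do not treat the programs (3.13) and (4.1) of [11], which confine the remainder to a compact set.

## 4. Lower bounds on $\mu(S)$

The tight lower bound on $\mu(S)$ is $1-U(S^c)$. For two moments and sets defined by strict quadratic inequalities, it is the value of one psd program [19].

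For higher moments, Section 4 of [11] begins by covering $S^c$ with basic semialgebraic sets and assigning one measure to each. By the first part of the proof of Proposition 3.1, the resulting lower bounds are at most $1-R(S^c)$ at every order. Theorem 3.2(a) applies to $S^c$, and it is sharp here as well.

**THEOREM 4.1.** *Let $\gamma$ be $\kappa$-regular and $\varepsilon\in(0,1)$. There is a convex polyhedron $S$, with at most $Cn^d/\varepsilon^2$ facets, such that*
$$\inf_{\mu\in\Phi}\mu(S)\ge1-C\varepsilon^{-1}n^{-(d-1)/2}\qquad\text{and}\qquad1-R(S^c)\le\varepsilon.$$

## 5. Proofs

All the statements are affinely invariant. We work in the coordinates of Assumption 2.1, with $\mu_0$ centered, and let $X$ have law $\mu_0$. Its covariance lies between $I$ and $\kappa I$, so $b:=L(|x|^2)\in[n,\kappa n]$. The Poincaré inequality gives exponential concentration of Lipschitz functions ([12], Section 3.1). In particular, for $|\theta|=1$ and $t\ge0$,

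$$\mathbb P(|\langle\theta,X\rangle|>t)\le Ce^{-ct},\qquad\mathbb P\big(\big||X|-\sqrt b\big|>t\big)\le Ce^{-ct}.\tag{5.1}$$

### 5.1. Perturbing the moments

To prove Theorem 3.2(a), we must turn a psd remainder into a true measure. We use polynomial perturbations of a Gaussian vector, a classical device (see Davie [6]). The ordering argument in the first lemma is in the spirit of Mingo and Speicher [14].

**LEMMA 5.1.** *Place a tensor $T_u$ at each vertex of a connected loopless multigraph with at least two vertices. Contract one pair of indices along each edge. If every vertex keeps at least one free index, the resulting tensor $T$ satisfies $\|T\|\le\prod_u\|T_u\|$.*

**PROOF.** Split the free indices into nonempty sets of inputs and outputs. Let $V_1$ be the set of vertices whose free indices are all inputs, and $V_2$ the set of those whose free indices are all outputs. Neither set contains all the vertices.

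List first the vertices of $V_1$, by decreasing distance to the complement of $V_1$. List next the vertices outside $V_1\cup V_2$. List last those of $V_2$, by increasing distance to the complement of $V_2$. Each vertex of $V_1$ has a later neighbor, and each vertex of $V_2$ has an earlier one.

Direct all edges forward. Every $T_u$ now has at least one incoming and one outgoing index, so it acts as an operator of norm at most $\|T_u\|$. The chosen flattening of $T$ is a product of the operators $T_u\otimes I$ and of permutations of tensor factors. $\square$

**LEMMA 5.2.** *Let $K_1\in\mathbb R^n$, and let $K_\ell$ be symmetric tensors of order $\ell$ with $\|K_\ell\|\le c$ for $2\le\ell\le k$. Then some random vector has first $k$ cumulant tensors $K_1,\ I+K_2,\ K_3,\dots,K_k$.*

**PROOF.** By translation, assume $K_1=0$. Let $G$ be a standard Gaussian vector. For symmetric tensors $B=(B_2,\dots,B_k)$, define, with Wick products,

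$$Y_i=G_i+\sum_{m=2}^k\frac1{m!}\sum_{j_2,\dots,j_m}B_m(i,j_2,\dots,j_m)\,{:}G_{j_2}\cdots G_{j_m}{:}\,.$$

This vector is centered. We use the diagram formula ([15], Chapter 7): a joint cumulant of Wick monomials is the sum, over pairings of their factors that connect all the monomials and pair no two factors of the same monomial, of the products of covariances.

Expand the cumulant of $Y_{i_1},\dots,Y_{i_\ell}$, for $2\le\ell\le k$, by multilinearity. There are three kinds of terms.

1. The term without $B$ gives $I$ if $\ell=2$, and zero otherwise.
2. A term with one $B_m$ requires $m=\ell$. There are $\ell$ positions and $(\ell-1)!$ pairings, so these terms add up to $B_\ell$.
3. In any other term, each linear entry $G_i$ is paired with a factor of a $B$-entry and supplies a free index. Each $B$-entry also has its own free index. So the term is a contraction, of the type in Lemma 5.1, of between $2$ and $k$ of the tensors $B_m/m!$.

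The cumulants of orders $2,\dots,k$ are therefore $(I,0,\dots,0)+B+\Psi(B)$, where $\Psi(B)$ is a tuple of symmetric tensors. The number of terms in $\Psi$ depends only on $k$.

Use the norm $\max_m\|B_m\|$. By Lemma 5.1, on the ball of radius $2c\le1$, the map $\Psi$ is bounded by $C_kc^2$ and has Lipschitz constant at most $C_kc$. For small $c$, the map $B\mapsto K-\Psi(B)$ is a contraction of this ball. Its fixed point gives the required $Y$. $\square$

We next work with formal series in $t\in\mathbb R^n$, truncated at degree $k$. Put $\mathsf m(t)=L(e^{\langle t,x\rangle})$, and define the symmetric Appell tensors $A_\ell(x)$ by

$$e(t,x):=\frac{e^{\langle t,x\rangle}}{\mathsf m(t)}=\sum_{\ell=0}^k\langle A_\ell(x),t^{\otimes\ell}\rangle.$$

Then $A_0=1$ and $L(A_\ell)=0$ for $\ell\ge1$. For symmetric $B$ we have $\partial_i\langle B,A_\ell\rangle=\langle B(i,\cdot),A_{\ell-1}\rangle$. Iterating the Poincaré inequality gives

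$$\mathbb E\langle B,A_\ell(X)\rangle^2\le\kappa^\ell|B|^2,\qquad\ell\le k.\tag{5.2}$$

By symmetrization, (5.2) holds for all tensors $B$ of order $\ell$.

For a functional $\Lambda$ on $\mathcal A_k$, put $a_\ell=\Lambda(A_\ell)$ and

$$[\Lambda]=\max\big(|a_0|,\dots,|a_{k-1}|,\ \|a_k\|\big).$$

The top tensor is measured in the smaller norm $\|\cdot\|$. This saves a factor $\sqrt n$, which is what makes both upper bounds sharp.

**LEMMA 5.3.** *If $[\Lambda]\le c$, then $L+\Lambda$ has a representing measure. Consequently, for every $\Lambda$ and every nonnegative $p\in\mathcal A_k$,*
$$|\Lambda(p)|\le C\,[\Lambda]\,L(p).\tag{5.3}$$

**PROOF.** Write
$$h(t)=\log\Big(1+\frac1{1+a_0}\sum_{\ell\ge1}\langle a_\ell,t^{\otimes\ell}\rangle\Big)=\sum_{\ell\ge1}\frac{\langle K_\ell,t^{\otimes\ell}\rangle}{\ell!}.$$
The tensor $K_\ell$ is $\ell!\,a_\ell/(1+a_0)$ plus a bounded combination of symmetrized tensor products of the $a_j$ with $1\le j<\ell$. These products have Euclidean norm at most $[\Lambda]^2$. So $\|K_\ell\|\le C[\Lambda]$ for $2\le\ell\le k$, and Lemma 5.2 provides a vector $Y$ with cumulant series $|t|^2/2+h(t)$.

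By Assumption 2.1(ii), $\mathsf m(t)=\nu(e^{\langle t,x\rangle})e^{|t|^2/2}$. Hence
$$(L+\Lambda)(e^{\langle t,x\rangle})=(1+a_0)\,\nu(e^{\langle t,x\rangle})\,e^{|t|^2/2+h(t)}.$$
Thus $(1+a_0)\,\nu*\operatorname{law}(Y)$ represents $L+\Lambda$. Applying this to $\pm c\Lambda/[\Lambda]$ gives (5.3). $\square$

**LEMMA 5.4.** *If $|\Lambda(q^2)|\le L(q^2)$ for all $q\in\mathcal A_d$, then $[\Lambda]\le Cn^{(d-1)/2}$.*

**PROOF.** Consider series in $(t,u)$, truncated at degree $d$ in each of $t$ and $u$. Write such a series as $f=\sum_{i,j\le d}\langle F_{ij},t^{\otimes i}\otimes u^{\otimes j}\rangle$, with $F_{ij}$ symmetric within each group of indices. Give $f$ the norm $\sum_{i,j}\|F_{ij}\|_{\rm op}$, where $F_{ij}$ is viewed as an $n^i\times n^j$ matrix. This norm is submultiplicative, because the coefficients of a product are sums of Kronecker products compressed by symmetrizing projections.

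Let $f_\Lambda(t,u)=\Lambda\big(e(t,\cdot)e(u,\cdot)\big)$, whose coefficients are $\Lambda(A_i\otimes A_j)$. The hypothesis implies $|\Lambda(qq')|^2\le L(q^2)L(q'^2)$ for $q,q'\in\mathcal A_d$. By (5.2), $f_\Lambda$ has norm at most $C$. The same holds for
$$f_L(t,u)=\frac{\mathsf m(t+u)}{\mathsf m(t)\mathsf m(u)}.$$
Since $f_L$ has constant term $1$, its inverse $\sum_{s=0}^k(1-f_L)^s$ also has norm at most $C$. Therefore so does
$$\Lambda\big(e(t+u,\cdot)\big)=f_\Lambda/f_L.$$
The $(i,j)$ coefficient of the left side is $\binom{i+j}{i}a_{i+j}$. We conclude that $\|a_{i+j}\|_i\le C$ for all $i,j\le d$.

For $\ell<k$, take $i=\lfloor\ell/2\rfloor\le d-1$. Then (2.2) gives $|a_\ell|\le Cn^{(d-1)/2}$. For $\ell=k$ and $1\le i\le d$, it gives $\|a_k\|_i\le n^{(d-i)/2}\|a_k\|_d\le Cn^{(d-1)/2}$. The remaining flattenings are transposes of these. $\square$

**PROOF OF THEOREM 3.2(a).** Let $\varphi$ be admissible in (2.1), and put $\delta=cn^{-(d-1)/2}$. By Lemmas 5.3 and 5.4, $L-\delta\varphi$ has a representing measure $\psi$. Then $\delta\varphi+\psi\in\Phi$, so $U(S)\ge\delta\varphi(S)$. $\square$

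**PROOF OF COROLLARY 3.3, first assertion.** The set $\mathcal K=\operatorname{conv}\{\pm q^2:q\in\mathcal A_d,\ L(q^2)=1\}$ is a symmetric convex body in $\mathcal A_k$. Its polar consists of the functionals of Lemma 5.4. By (5.3) and the bipolar theorem, every nonnegative $p$ lies in $Cn^{(d-1)/2}L(p)\,\mathcal K$. $\square$

### 5.2. A random nonnegative form

For $|\theta|=1$, let $H_{\theta,t}=\{x:|\langle\theta,x\rangle|>t\}$. Put

$$\zeta_t=\sup_\theta\big(\mu_0(H_{\theta,t})-\mu_N(H_{\theta,t})\big)_+,\qquad\Delta=\int_0^\infty kt^{k-1}\zeta_t\,dt,$$

$$p_N(x)=\int\langle x,\xi\rangle^k\,d(\mu_N-\mu_0)(\xi)+\Delta|x|^k.$$

This is a form of degree $k$. On the unit sphere,

$$p_N(\theta)=\int_0^\infty kt^{k-1}\big[\mu_N(H_{\theta,t})-\mu_0(H_{\theta,t})+\zeta_t\big]\,dt.\tag{5.4}$$

The integrand is nonnegative, so $p_N\ge0$. Controlling lower deviations through level sets follows Koltchinskii and Mendelson [10].

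**LEMMA 5.5.** *For every $N$, $\ \mathbb E\,L(p_N)=L(|x|^k)\,\mathbb E\Delta\le Cn^d\sqrt{n/N}$.*

**PROOF.** The first term of $p_N$ has mean zero, and $L(|x|^k)\le Cn^d$ by (5.1). It remains to bound $\mathbb E\Delta$.

Fix $t$. Let $\pi=\sup_\theta\mu_0(H_{\theta,t})$ and $\omega=\sup_\theta|(\mu_N-\mu_0)(H_{\theta,t})|$, so that $\zeta_t\le\min(\pi,\omega)$. The sets $H_{\theta,t}$ are unions of two half-spaces and form a class of VC dimension at most $Cn$. Its covering numbers in $L^2(\mu_N)$ at scale $s\le1$ are thus at most $(2/s)^{Cn}$. Its radius in $L^2(\mu_N)$ is at most $\min(1,\sqrt{\pi+\omega})$. Symmetrization and Dudley's inequality ([21], Chapter 8) give

$$\mathbb E\omega\le C\sqrt{\frac nN}\;\mathbb E\int_0^{\min(1,\sqrt{\pi+\omega})}\sqrt{\log(2/s)}\,ds\le C\sqrt{\frac nN}\,(\pi+\mathbb E\omega)^{1/4}.$$

If $\mathbb E\omega\le\pi$, this gives $\mathbb E\omega\le C\sqrt{n/N}\,\pi^{1/4}$. Otherwise it gives $\pi^{3/4}\le(\mathbb E\omega)^{3/4}\le C\sqrt{n/N}$. In both cases $\mathbb E\zeta_t\le C\sqrt{n/N}\,\pi^{1/4}$. Since $\pi\le Ce^{-ct}$, integration in $t$ yields $\mathbb E\Delta\le C\sqrt{n/N}$. $\square$

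Now define
$$W=\big\{x:\ \big||x|^2-b\big|\ge b/2\big\}\cup\big\{x:\ \max_j|\langle x,X_j\rangle|\ge b/2\big\}.$$

**LEMMA 5.6.** *Let $n\ge n_0$ and $n^d\le N\le n^{2d-1}$. There is a random polynomial $f_N\in\mathcal A_k$ with $f_N\ge\mathbb 1_W$ and $\mathbb E\,L(f_N)\le C\sqrt{N/n^{2d-1}}$.*

**PROOF.** Let $x\in W$ satisfy $b/2<|x|^2<3b/2$, and put $\theta=x/|x|$. Then $|\langle\theta,X_j\rangle|\ge s:=\sqrt{n/6}$ for some $j$. For $s/2<t<s$, we therefore have $\mu_N(H_{\theta,t})\ge1/N$. By (5.1) and $n\ge n_0$, we also have $\mu_0(H_{\theta,t})\le1/(2N)$. Hence (5.4) gives $p_N(\theta)\ge s^k/(4N)$, and so
$$p_N(x)\ge\frac{n^{2d}}{4\cdot12^dN}.$$

With $h=\lfloor d/2\rfloor$, set
$$f_N=\frac{4\cdot12^dN}{n^{2d}}\,p_N+\Big(\frac{2(|x|^2-b)}{b}\Big)^{2h}.$$
Both terms are nonnegative and have degree at most $k$. The second is at least $1$ on the rest of $W$, so $f_N\ge\mathbb 1_W$. By (5.1) and Lemma 5.5,
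$$\mathbb E\,L(f_N)\le C\sqrt{N/n^{2d-1}}+Cn^{-h}.$$
Finally, $n^{-h}\le n^{-(d-1)/2}\le\sqrt{N/n^{2d-1}}$. $\square$

### 5.3. Empirical moments

**PROOF OF THEOREM 3.6.** *Upper bound.* By (5.3), it suffices to estimate $[\mu_N-\mu_0]$. Here $a_0=0$, and $a_\ell=N^{-1}\sum_iA_\ell(X_i)$ for $\ell\ge1$. For $\ell<k$, (5.2) gives $\mathbb E|a_\ell|^2\le Cn^{k-1}/N$.

For $\ell=k$, fix $1\le j\le d$. View $Z_i=A_k(X_i)$ and $a_k$ as $n^j\times n^{k-j}$ matrices, and write $Z=Z_1$. By (5.2),
$$\|\mathbb EZZ'\|_{\rm op}\le Cn^{k-j},\qquad\|\mathbb EZ'Z\|_{\rm op}\le Cn^j,\qquad\mathbb E|Z|^2\le Cn^k.$$
Therefore $\mathbb E|Z_1Z_2'|^2=\operatorname{tr}\big[(\mathbb EZ'Z)^2\big]\le Cn^{k+j}$.

The degree-$\ell$ coefficient of $\mathsf m$, and hence that of $1/\mathsf m$, has Euclidean norm at most $Cn^{\ell/2}$. So $|A_k(x)|\le C(|x|+\sqrt n)^k$, and $\mathbb E|Z|^4\le Cn^{2k}$. Now
$$N^2a_ka_k'-N\,\mathbb EZZ'=\sum_i(Z_iZ_i'-\mathbb EZZ')+\sum_{i<l}(Z_iZ_l'+Z_lZ_i'),$$
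and the summands are orthogonal in $L^2$ for the Euclidean inner product. Bounding the operator norm of the right side by its Euclidean norm gives
$$\mathbb E\|a_k\|_j^2\le C\Big(\frac{n^{k-j}}N+\frac{n^k}{N^{3/2}}+\frac{n^{(k+j)/2}}N\Big)\le C\,\frac{n^{k-1}}N,$$
since $N\ge n^2$ and $1\le j\le k-2$. Hence $\mathbb E[\mu_N-\mu_0]\le C\sqrt{n^{k-1}/N}$.

*Lower bound.* Let $T=\mathbb EX^{\otimes k}$ and $T_N=\mu_N(x^{\otimes k})$. Both $p_N$ and $|x|^k$ are nonnegative, so
$$|T_N-T|^2=(\mu_N-\mu_0)\big(p_N-\Delta|x|^k\big)\le\eta_N\big(L(p_N)+\Delta L(|x|^k)\big).$$
Take square roots and expectations. The Cauchy–Schwarz inequality and Lemma 5.5 give
$$(\mathbb E|T_N-T|)^2\le Cn^d\sqrt{n/N}\;\mathbb E\eta_N.$$

On the other hand, $|T|^2=\mathbb E\langle X_1,X_2\rangle^k\le Cn^d$ by (5.1), while $\mathbb E|X|^k\ge n^d$. So $\mathbb E|X^{\otimes k}-T|\ge n^d/2$ for $n\ge n_0$. Symmetrization and the Khintchine–Kahane inequality now give
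$$\mathbb E|T_N-T|\ge\frac cN\,\mathbb E\Big(\sum_i|X_i^{\otimes k}-T|^2\Big)^{1/2}\ge\frac{c\,n^d}{\sqrt N}.$$
Comparing the last two displays yields $\mathbb E\eta_N\ge c\sqrt{n^{2d-1}/N}$.

*Proof of (3.1).* Let $\eta>\eta_N$. The functionals $(1+\eta)L-\mu_N$ and $\mu_N-(1-\eta)L$ are strictly positive on nonzero nonnegative polynomials. They therefore have representing measures $\psi_1$ and $\psi_2$.

If $\mu$ has the empirical moments, then $(\mu+\psi_1)/(1+\eta)\in\Phi$, so $U_N\le(1+\eta)U$. If $\mu\in\Phi$ and $\eta<1$, then $(1-\eta)\mu+\psi_2$ has the empirical moments, so $U_N\ge(1-\eta)U$. The latter inequality is trivial for $\eta\ge1$. Let $\eta\downarrow\eta_N$. $\square$

### 5.4. Polytopes

**PROOF OF THEOREM 3.5.** (a) We apply the upper barrier of Batson, Spielman and Srivastava [2] to random vectors, as was done in [18]. For a symmetric matrix $V\prec uI$, put $\Theta^u(V)=\operatorname{tr}(uI-V)^{-1}$ and $P=((u+1)I-V)^{-1}$. Their lemma states that if $v\ne0$ and
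$$\frac1w=\frac{v'P^2v}{\Theta^u(V)-\Theta^{u+1}(V)}+v'Pv,\tag{5.5}$$
then $V+wvv'\prec(u+1)I$ and $\Theta^{u+1}(V+wvv')\le\Theta^u(V)$.

Let $v(x)\in\mathbb R^D$ list an $L$-orthonormal basis of $\mathcal A_d$, so that $\mathbb E\,v(X)v(X)'=I$ and $v(x)\neq0$. Put $s=\sqrt{D/N}$. Start from $V=0$ and $u=Ns$, where the potential equals $s$. Add the vectors $v(X_1),\dots,v(X_N)$ in turn, with the weights $w_j$ given by (5.5), increasing $u$ by one at each step.

The potential never exceeds $s$. Also,
$$\Theta^u(V)-\Theta^{u+1}(V)=\operatorname{tr}\big[(uI-V)^{-1}P\big]\ge\operatorname{tr}P^2.$$
Conditioning on the previous points, we obtain $\mathbb E(1/w_j)\le1+s$. Hence $\mathbb Ew_j\ge1/(1+s)$.

At the end, $\sum_jw_jv(X_j)v(X_j)'\prec N(1+s)I$. So the measure $\sum_jw_j\delta_{X_j}/(N(1+s))$ is admissible in (2.1). Its expected mass is at least $(1+s)^{-2}$.

(b) Every $x\in S_N$ satisfies $|x|^2\le\max_j\langle x,X_j\rangle$, so $S_N\subset W$. For $n\ge n_0$, the upper bound follows from Lemma 5.6. For smaller $n$ it follows from $U\le1$.

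Since $U_N(S_N)=1$, (3.1) gives $U(S_N)\ge(1+\eta_N)^{-1}$. The lower bound follows from Jensen's inequality and Theorem 3.6. $\square$

**PROOF OF THEOREMS 3.2(b) AND 4.1.** Let $N=\lceil100n^d/\varepsilon^2\rceil$.

Suppose first that $n<n_0$ or $N>n^{2d-1}$. Then $C\varepsilon^{-1}n^{-(d-1)/2}\ge1$ for a suitable $C$. Since $\Phi$ contains a measure with a density, a large cube proves Theorem 3.2(b) and a small cube proves Theorem 4.1.

Otherwise, enlarging $n_0$ if necessary, we have $D\le n^d$ and $b\ge2$. Theorem 3.5(a) gives
$$\mathbb E\big[1-R(\{X_1,\dots,X_N\})\big]\le2\sqrt{D/N}\le\varepsilon/5.$$
By Markov's inequality, Lemma 5.6 and (5.1), each of the following events has probability at least $4/5$:
$$R(\{X_1,\dots,X_N\})\ge1-\varepsilon,\qquad L(f_N)\le C\varepsilon^{-1}n^{-(d-1)/2},\qquad\min_j|X_j|^2>b/2.$$
Fix a sample for which all three hold. Then every Borel set $E$ with $\{X_1,\dots,X_N\}\subset E\subset W$ satisfies
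$$R(E)\ge1-\varepsilon\qquad\text{and}\qquad U(E)\le C\varepsilon^{-1}n^{-(d-1)/2}.$$

For Theorem 3.2(b), let $E$ be the convex hull of the sample and the vectors $\pm e_1,\dots,\pm e_n$. It has nonempty interior. If $x\in E$ and $|x|^2>b/2\ge1$, then $\langle x,\pm e_i\rangle<|x|^2$. This forces $\max_j\langle x,X_j\rangle\ge|x|^2$, so $E\subset W$.

For Theorem 4.1, let $S=\{x:\max_j|\langle x,X_j\rangle|\le b/2\}$ and $E=S^c$. Then $E\subset W$, and the third event shows that $E$ contains the sample. $\square$

**PROOF OF COROLLARY 3.3, second assertion.** For bounded $n$, take $p=1$. For large $n$, take $p=f_N$ from the preceding proof, with $\varepsilon=1/2$. Then $L(p)\le Cn^{-(d-1)/2}$. Every sum of squares $\sigma\ge p$ in $\mathcal A_{2d}$ dominates $\mathbb 1_W$, and so $L(\sigma)\ge R(W)\ge1/2$. $\square$
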